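# Quenching Self-Excited Discrete-Time Lur'e Systems by Increasing the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time Lur'e system with asymptotically stable linear dynamics, a zero at 1, and a saturation can start to oscillate when its root locus leaves the unit disk. This paper asks whether a still larger gain can restore global asymptotic stability. If the root locus meets the unit circle at the angle $\pi/3$, $\pi/2$, $2\pi/3$, or $\pi$, then it cannot. For every other angle in $(0,\pi)$, some system of order at most 10 first loses stability at that angle, becomes self-excited, and is globally asymptotically stable at a larger gain. If the order is unrestricted, then self-excitation and global asymptotic stability can be prescribed on any two disjoint compact sets of positive gains.

## 1. Introduction

A self-excited system sustains an oscillation without an oscillatory input. A simple model is the discrete-time Lur'e system of Paredes, Islam, Kouba, and Bernstein [1], in which an asymptotically stable transfer function $G$ with a zero at 1 is scaled by a gain $\alpha$ and placed in feedback with a saturation. Under nonsingularity assumptions, if the linearized loop has a pole outside the closed unit disk, then almost every response is bounded and nonconvergent [1, 2].

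The linearized loop first loses stability at a gain $\alpha_{\rm p}>0$. An example in [1, Section 2] shows that it can regain stability at larger gains, but the saturated loop is not examined at those gains. Can an increase of the gain quench the oscillation for every initial condition?

The usual reasoning says that it cannot. Saturation lowers the effective gain, so a signal of suitable amplitude sees an unstable loop. Accordingly, the describing function method [3, Section 7.2] predicts an oscillation for all $\alpha>\alpha_{\rm p}$. Moreover, no criterion that covers all nonlinearities with sector or slope bounds $[0,1]$ can prove stability at such a gain, since that class contains a destabilizing linear feedback.

Describing function predictions can, however, be spurious [4]. The closest earlier work is that of Gonçalves [5] (see also [6]), who used computed surface Lyapunov functions to certify global stability of individual continuous-time saturation systems whose sector contains destabilizing gains. In discrete time, [7, 8] construct oscillations for loops that are stable at every linear gain in the sector, which is the opposite phenomenon. Necessary conditions for periodic responses are given in [9].

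The present paper goes beyond individual examples by giving two general results. Theorem 4.4 determines the angles at which the root locus can first meet the unit circle in a system that is quenched at a larger gain. These are all angles in $(0,\pi]$ except $\pi/3$, $\pi/2$, $2\pi/3$, and $\pi$, and order 10 suffices. Theorem 4.5 shows that, for any two disjoint compact sets of positive gains, some $G$ is self-excited on the first and globally asymptotically stable on the second.

Both results use the third harmonic created by the saturation. Feeding this harmonic back in quadrature shifts the phase of the fundamental, an effect that goes back to Groszkowski [10]. The shift is absent from every linear loop, and it can prevent a saturated oscillation from sustaining itself. The proofs pass to an averaged system, a strategy used for a different saturated feedback problem in [11].

The paper is arranged as follows. Section 2 treats the four exceptional angles and constructs transfer functions for the others. Section 3 studies the averaged system. Section 4 proves the two theorems, and Section 5 gives examples. The averaging argument is in the Appendix.

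**Nomenclature.** $\jmath$ is the imaginary unit, ${\rm sat}(y)\triangleq\max\{-1,\min\{1,y\}\}$, and $*$ denotes convolution. $\|G\|_1$ is the $\ell_1$ norm of the impulse response of $G$. Sequences defined for $k\ge1$ are extended by zero, and ${\rm var}(a)\triangleq\sum_{k\in\mathbb Z}|a_{k+1}-a_k|$. We identify $\mathbb C$ with $\mathbb R^2$, and multiplication by a complex number with the corresponding real $2\times2$ matrix. GAS means that the origin is globally asymptotically stable.

## 2. Transfer Function Analysis

A real rational function $G$ is *admissible* if it is strictly proper and asymptotically stable and its only zero on the unit circle is at 1. This is the class considered in [1]. For a minimal realization $(A,B,C)$ of $G$ and $\alpha>0$, the Lur'e system is

$$x_{k+1}=Ax_k+\alpha B\,{\rm sat}(y_k),\qquad y_k=Cx_k.\tag{1}$$

Negative gains are covered by replacing $G$ with $-G$. Every response of (1) is bounded. The system is *self-excited* if $\lim_{k\to\infty}y_k$ does not exist for almost all $x_0$.

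An angle $\theta\in(0,\pi]$ is a *crossing angle* if $G(e^{\jmath\theta})\in(0,\infty)$. In this case, $e^{\jmath\theta}$ is an eigenvalue of $A+\alpha BC$ for $\alpha=1/G(e^{\jmath\theta})$. The smallest such gain is $\alpha_{\rm p}$, and a crossing angle that attains it is an *onset angle*. Define

$$\Theta_{\rm c}\triangleq\{\pi/3,\ \pi/2,\ 2\pi/3,\ \pi\}.$$

These are the crystallographic angles, for which $2\cos\theta$ is an integer.

**Proposition 2.1.** Let $G$ be admissible with a crossing angle $\theta\in\Theta_{\rm c}$. Then, for all $\alpha\ge1/G(e^{\jmath\theta})$, (1) has a nonconstant periodic response.

**Proof.** For the four angles in turn, let $u$ be the periodic extension of

$$(0,1,1,0,-1,-1),\qquad(0,1,0,-1),\qquad(0,1,-1),\qquad(1,-1).$$

Then $u$ is a sinusoid with frequency $\theta$. The steady-state output of $\alpha G$ with input $u$ is thus $y=\alpha G(e^{\jmath\theta})u$, and ${\rm sat}(y)=u$. $\square$

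Unless stated otherwise, $\theta\in(0,\pi]\setminus\Theta_{\rm c}$ is fixed from now on. Equivalently,

$$e^{2\jmath\theta}\ne1,\qquad e^{4\jmath\theta}\ne1,\qquad e^{6\jmath\theta}\ne1.\tag{2}$$

A *design* is a pair $(\Gamma,\eta)$, where

$$\Gamma(s)=d+\int_0^\infty\gamma(t)e^{-st}\,{\rm d}t$$

is a proper rational function with complex coefficients and poles in the open left half plane, $\eta>0$, and $\kappa\triangleq2(|d|+\eta)<1$. For $\varepsilon\in(0,1)$ and $k\ge1$, define $w_k\triangleq\sqrt\varepsilon(1-\sqrt\varepsilon)^{k-1}$. Let $G_\varepsilon$ be the real transfer function with impulse response

$$g_k\triangleq2\,{\rm Re}\big[\varepsilon\gamma(\varepsilon k)e^{\jmath k\theta}\big]+h_k,\qquad h_k\triangleq2w_k\,{\rm Re}\big[de^{\jmath k\theta}+\jmath\eta e^{3\jmath k\theta}\big],\qquad k\ge1.\tag{3}$$

Note that $\|h\|_1\le\kappa$ and that $\|G_\varepsilon\|_1$ is bounded uniformly in $\varepsilon$. The next result makes $G_\varepsilon$ admissible.

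**Lemma 2.2.** Let $(\Gamma,\eta)$ be a design with $\Gamma(0)\neq0$. For all sufficiently small $\varepsilon$, there exists an admissible $\tilde G_\varepsilon$ of order at most $2\deg\Gamma+8$ such that $\tilde G_\varepsilon(0)=0$, $\tilde G_\varepsilon(e^{\jmath\theta})=\Gamma(0)$, and the following statements hold as $\varepsilon\to0$:

*i*) $\|\tilde G_\varepsilon-G_\varepsilon\|_1\to0$.

*ii*) For some $\sigma>0$, $\tilde G_\varepsilon(e^{\jmath\theta+\varepsilon s})\to\Gamma(s)$ locally uniformly on ${\rm Re}\,s>-\sigma$.

*iii*) If $\psi_\varepsilon\in[0,\pi]$ and $|\psi_\varepsilon-\theta|/\varepsilon\to\infty$, then $\limsup|\tilde G_\varepsilon(e^{\jmath\psi_\varepsilon})|\le\kappa$.

**Proof.** Choose $\sigma>0$ such that the poles of $\Gamma$ lie in ${\rm Re}\,s<-2\sigma$. For a summable sequence $a$ and $|\zeta|=1$, summation by parts gives

$$|1-\zeta|\,\Big|\sum_k a_k\zeta^k\Big|\le{\rm var}(a).\tag{4}$$

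Locally uniformly on ${\rm Re}\,s>-\sigma$, the sequences $\varepsilon\gamma(\varepsilon k)e^{-\varepsilon ks}$ and $w_ke^{-\varepsilon ks}$ have variations $O(\varepsilon)$ and $O(\sqrt\varepsilon)$, and their sums tend to $\Gamma(s)-d$ and 1. The same variation bound holds with $\bar\gamma$ in place of $\gamma$. Expanding the real parts in (3) and using (2), (4), and $\|h\|_1\le\kappa$ shows that $G_\varepsilon$ satisfies *ii*) and *iii*), and that $G_\varepsilon(1)\to0$.

The sequence (3) has the form $C_0A_0^kB_0$ with $A_0$ nonsingular. Hence, $G_\varepsilon(0)=-C_0B_0$, which is minus the value of formula (3) at $k=0$ and is thus $O(\sqrt\varepsilon)$.

Add $P(z)/(z-\frac12)^4$ to $G_\varepsilon$, where $P$ is the real polynomial of degree at most 3 for which the sum vanishes at 0 and 1 and equals $\Gamma(0)$ at $e^{\jmath\theta}$. Then $P\to0$. Write the sum over a denominator $D$ of degree $2\deg\Gamma+8$ whose roots satisfy $0<|z|<e^{-\sigma\varepsilon}$, and add

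$$(t_0+t_1z)\,z(z-1)(z^2-2z\cos\theta+1)/D(z),\qquad(t_0,t_1)\in\mathbb R^2.$$

This preserves the prescribed values. A zero at $e^{\jmath\psi}$, where $\psi\in(0,\pi)\setminus\{\theta\}$, determines $(t_0,t_1)$ as a smooth function of $\psi$. A zero at $-1$ confines $(t_0,t_1)$ to a line. Hence, almost every $(t_0,t_1)$ yields an admissible function. Choose one for which the last term has $\ell_1$ norm less than $\varepsilon$ and modulus less than $\varepsilon$ on $|z|\ge e^{-\sigma\varepsilon}$. $\square$

## 3. Analysis of the Envelope System

For a continuous $\pi$-periodic function $f$, the limit

$$M[f]\triangleq\lim_{L\to\infty}\frac1L\sum_{k=k_0+1}^{k_0+L}f(k\theta)\tag{5}$$

exists uniformly in $k_0$. It equals $\frac1\pi\int_0^\pi f$ if $\theta/\pi$ is irrational, and $\frac1q\sum_{l=0}^{q-1}f(l\pi/q)$ if $\theta=\pi p/q$ in lowest terms. In the latter case, (2) means that $q\ge4$.

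Consider continuous real functions $u$ such that $u(\phi+\pi)=-u(\phi)$, with the pairing $\langle u,v\rangle\triangleq2M[uv]$. For $m\in\{1,3\}$ and $Y\in\mathbb C$, define

$$(E_mY)(\phi)\triangleq{\rm Re}(Ye^{\jmath m\phi}),\qquad E_m^*u\triangleq2M[e^{-\jmath m\phi}u],\qquad K\triangleq E_3\,\jmath\,E_3^*.$$

Then $E_m^*$ is the adjoint of $E_m$, $K$ is skew symmetric, and $|E_m^*u|\le2\|u\|_\infty$. By (2),

$$E_1^*E_1=E_3^*E_3=I,\qquad KE_1=0,\qquad E_1^*K=0.\tag{6}$$

For a design $(\Gamma,\eta)$ and $Y,Z\in\mathbb C$, the equations

$$u_Y={\rm sat}(E_1Y+\eta Ku_Y),\qquad v_Z={\rm sat}\big(E_1(Z+dE_1^*v_Z)+\eta Kv_Z\big)\tag{7}$$

have unique solutions by contraction in the supremum norm. The solutions are Lipschitz in $Y$ and $Z$, and $u_Y$ is jointly continuous in $(Y,\eta)$. Define $\Psi_\eta(Y)\triangleq E_1^*u_Y$, also for $\eta=0$. Then $|\Psi_\eta|\le2$. For $|Y|\le1$, (6) gives $u_Y=E_1Y$ and $\Psi_\eta(Y)=Y$. By uniqueness in (7), the Lipschitz maps

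$$Z=Y-d\Psi_\eta(Y),\qquad Y=Z+dE_1^*v_Z\tag{8}$$

are mutually inverse, and $u_Y=v_Z$ at corresponding points.

The *envelope system* is

$$Y=dU+\gamma*U,\qquad U(t)=\Psi_\eta(Y(t)),\qquad t\in\mathbb R.\tag{9}$$

The design is *quiet* if $Y=0$ is the only bounded continuous solution of (9).

The following result is a circle criterion for (9). It allows the Nyquist plot of $\Gamma$ to cross the interval $(1,\infty)$.

**Proposition 3.1.** Assume that $\theta/\pi$ is irrational, and let $b,c>0$ and $0<\eta_1\le\eta_2<\frac12$. Then there exists $\tau_0>0$ such that every design with $\eta\in[\eta_1,\eta_2]$, $|d|+\|\gamma\|_{L^1}\le b$, and

$$|\Gamma(\jmath\omega)-1|\ge c,\qquad{\rm Im}\,\Gamma(\jmath\omega)\ge-\tau_0\qquad\text{for all }\omega\in\mathbb R$$

is quiet.

**Proof.** Let $Y\in\mathbb C$, $U\triangleq\Psi_\eta(Y)$, $U_3\triangleq E_3^*u_Y$, and $y\triangleq E_1Y+E_3(\jmath\eta U_3)$. The integral of ${\rm sat}(y)y'$ over a period is zero, and $y'=E_1(\jmath Y)-3\eta E_3U_3$. This yields the relation of Groszkowski [10] in the form

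$${\rm Im}(\bar UY)=-3\eta|U_3|^2.\tag{10}$$

If $U_3=0$, then $u_Y={\rm sat}(E_1Y)$. For $|Y|>1$, the third harmonic of this function has amplitude $\frac4{3\pi}(1-|Y|^{-2})^{3/2}\ne0$. Hence, $U_3\ne0$ whenever $|Y|>1$.

The set of $(Y,\eta)$ such that $1\le|Y|\le2b$, $\eta\in[\eta_1,\eta_2]$, and $|Y-U|^2\ge\frac{c^2}2|U|^2$ is compact. It has no point with $|Y|=1$, and thus $|U_3|$ is bounded away from zero on it. By (10), there exists $\lambda>0$ such that, for all $|Y|\le2b$ and $\eta\in[\eta_1,\eta_2]$,

$$W(Y,U)\triangleq|Y-U|^2+\lambda\,{\rm Im}(\bar UY)-\tfrac{c^2}2|U|^2\le0.\tag{11}$$

Define $\tau_0\triangleq c^2/(4\lambda)$. The assumptions then give $W(\Gamma(\jmath\omega),1)\ge c^2/4$.

Let $Y$ be a bounded continuous solution of (9), so that $|Y|\le2b$. Define $U_L\triangleq U\mathbf 1_{[-L,L]}$ and $Y_L\triangleq dU_L+\gamma*U_L$. Parseval's theorem implies that

$$\frac{c^2}4\int_{-L}^L|U|^2\le\int_{\mathbb R}W(Y_L,U_L).$$

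Since $\gamma$ decays exponentially, $Y_L-Y\mathbf 1_{[-L,L]}$ is bounded in $L^1$ and $L^\infty$ uniformly in $L$. By (11), the right side is therefore bounded above uniformly in $L$, and thus $U\in L^2$. Applying Parseval's theorem without truncation gives $\frac{c^2}4\int|U|^2\le\int W(Y,U)\le0$. Hence, $U=0$ and $Y=0$. $\square$

For $R>1$ and $\eta\in(0,\frac14]$, define

$$\Gamma_R(s)\triangleq R+\frac{\jmath as}{s+a},\qquad a\triangleq\delta+\jmath R,\qquad\delta\triangleq\eta^2.\tag{12}$$

Then $d=\jmath\delta$, $\gamma(t)=a(R-d)e^{-at}$, and $(\Gamma_R,\eta)$ is a design. Since ${\rm Im}\,\Gamma_R(\jmath\omega)=\delta\omega^2/|a+\jmath\omega|^2$, its Nyquist plot is a circle that touches the real axis from above at $R$. Proposition 3.1 thus has the following consequence.

**Corollary 3.2.** If $\theta/\pi$ is irrational, then $(\Gamma_R,\eta)$ is quiet for all $R>1$ and $\eta\in(0,\frac14]$.

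For rational $\theta/\pi$, (10) fails and the response can lock to the sampling instants. For the rest of this section, let

$$\theta=\pi p/q\ \text{ in lowest terms},\qquad q\ge4,\qquad\beta\triangleq\pi/q,\qquad R\triangleq q/2.$$

Now $\Psi_\eta$ is determined by the samples $u_l\triangleq u_Y(l\beta)$, which satisfy $u_{l+q}=-u_l$. We therefore regard (7) as equations in $\mathbb R^q$. Constants in $O(\cdot)$ may depend on $q$.

The value $R=q/2$ is chosen so that, for $\eta=0$, the locked responses form a polygon, as at the shrinking points of resonance tongues [12]. The third harmonic then removes all of them.

**Lemma 3.3.** For all sufficiently small $\eta>0$, the only solution of $Y=R\Psi_\eta(Y)$ is $Y=0$.

**Proof.** Solutions correspond, through $Y=RE_1^*u$, to sequences with $u_{l+q}=-u_l$ such that

$$u_l={\rm sat}(y_l),\qquad y_l=\sum_{k=0}^{q-1}\Big(\cos k\beta+\frac{2\eta}q\sin3k\beta\Big)u_{l+k}.\tag{13}$$

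These equations are invariant under shifts of $l$.

First, let $\eta=0$ and $(u_0,\dots,u_{q-1})=(\xi,1,\dots,1)$, where $-1\le\xi<1$. Then $Y=\xi-\jmath\cot\frac\beta2$ and

$$y_l=\frac{(1+\xi)\sin(l+\frac12)\beta+(1-\xi)\sin(l-\frac12)\beta}{2\sin\frac\beta2}.$$

Hence, $y_0=\xi$, $y_1\ge1$, and $y_l>1$ for $2\le l\le q-1$, so (13) holds. The shifts of these solutions trace a regular $2q$-gon around the origin of the $Y$ plane.

There are no other nonzero solutions for $\eta=0$. Indeed, for $|X|=1$ and $t>0$,

$$\frac{{\rm Re}(\bar X\Psi_0(tX))}t=\frac2q\sum_{l=0}^{q-1}\min\Big\{(E_1X)_l^2,\ \frac{|(E_1X)_l|}t\Big\}.$$

This function of $t$ is nonincreasing, and it is strictly decreasing where it is less than 1. It thus equals $1/R$ at most once on each ray.

Now suppose that nonzero solutions exist along a sequence $\eta\downarrow0$. They satisfy $1<|Y|\le2R$, so a subsequence converges to a point of the polygon. After a shift, its later terms satisfy $u_0<1$ and $u_2=\dots=u_{q-1}=1$. Since $\sum_{k=1}^{q-1}\cos k\beta=0$ and $\sum_{k=1}^{q-1}\sin3k\beta=\cot\frac{3\beta}2$, (13) gives

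$$y_1-u_1=\tfrac{2\eta}q\cot\tfrac{3\beta}2+(1+u_0)\big(\cos\beta-\tfrac{2\eta}q\sin3\beta\big),$$

$$y_0-u_0=\tfrac{2\eta}q\cot\tfrac{3\beta}2-(1-u_1)\big(\cos\beta+\tfrac{2\eta}q\sin3\beta\big).$$

Because $q\ge4$, $\cot\frac{3\beta}2>0$. For small $\eta$, the first equation yields $y_1>u_1$, and thus $u_1=1$. The second then yields $y_0>u_0$, and thus $u_0=1$, which is a contradiction. $\square$

**Proposition 3.4.** For all sufficiently small $\eta>0$, $(\Gamma_{q/2},\eta)$ is quiet.

**Proof.** In the variable $Z$ of (8), each bounded continuous solution of (9) satisfies the planar Lipschitz system

$$\dot Z=a\big(R\Psi_\eta(Y)-Y\big).\tag{14}$$

By Lemma 3.3, the origin is the only equilibrium. For $|Y|\le1$, (14) becomes $\dot Y=\frac{a(R-1)}{1-d}Y$, and this coefficient has real part $-\delta(R-1)^2/(1+\delta^2)<0$. The origin is thus asymptotically stable and attracts the disk $|Y|\le1$.

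Suppose that (14) has a nonzero solution bounded on $\mathbb R$. Its negative limit set cannot contain the stable equilibrium. The Poincaré–Bendixson theorem [13, Chapter VII] thus yields a periodic orbit, which encloses an equilibrium and hence the whole disk $|Y|\le1$. The divergence of (14) has integral zero over the interior of this orbit. We show that the integral is negative.

Let $\Pi$ be the coordinate projection onto the indices $l$ modulo $q$ at which $y\triangleq E_1Y+\eta Ku_Y$ satisfies $|y(l\beta)|<1$, and let $r\triangleq{\rm rank}\,\Pi$. These indices are cyclically consecutive. To see this, note that $r<q$ implies $|Y|\ge1-2\eta\ge\frac12$. Hence, $y/|Y|$ is within $O(\eta)$ of a unit sinusoid in the $C^2$ norm. For small $\eta$, it is thus monotone between two extrema that are $\pi$ apart.

The map $\Psi_\eta$ is piecewise affine. Differentiating (7) shows that its Jacobian is, almost everywhere,

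$$J=E_1^*(I-\eta\Pi K\Pi)^{-1}\Pi E_1.\tag{15}$$

Since $\Pi K\Pi$ is skew symmetric, $\|J\|\le1$, and thus $\det(I-dJ)>0$. After the change of variables from $Z$ to $Y$, the integrand is

$$\Delta\triangleq{\rm tr}\big[a(RJ-I)(I-dJ)^{-1}\big]\det(I-dJ).$$

For $2\times2$ matrices, ${\rm adj}(I-dJ)=I-({\rm adj}\,J)\bar d$, and ${\rm tr}(\zeta\,{\rm adj}\,J)={\rm tr}(\bar\zeta J)$ for $\zeta\in\mathbb C$. Since $Ra+d\bar a=2\delta R+\jmath|a|^2$, it follows that

$$\begin{aligned}\Delta&={\rm tr}[(Ra+d\bar a)J]-2\delta-2\delta R^2\det J\\&=|a|^2\,{\rm tr}(\jmath J)-2\delta\det(I-RJ).\end{aligned}\tag{16}$$

The first term vanishes if $J$ is symmetric. There are five cases.

*a*) If $r=0$, then $J=0$ and $\Delta=-2\delta$.

*b*) If $r=1$, then $\Pi K\Pi=0$. Hence, $J=E_1^*\Pi E_1$ is symmetric with eigenvalues $0$ and $2/q=1/R$, and $\Delta=0$.

*c*) If $2\le r\le q-2$, define $T\triangleq E_3^*\Pi E_1$. Summing over the $r$ consecutive unsaturated indices gives

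$$TX=\frac Xq\sum_le^{-2\jmath l\beta}+\frac{\bar X}q\sum_le^{-4\jmath l\beta},$$

and thus

$$\det T=\frac1{q^2}\Big(\frac{\sin^2r\beta}{\sin^2\beta}-\frac{\sin^22r\beta}{\sin^22\beta}\Big)=\frac{\sin^2r\beta}{q^2\sin^2\beta}\Big(1-\frac{\cos^2r\beta}{\cos^2\beta}\Big)>0.$$

By (15), $J=E_1^*\Pi E_1+\eta T^*\jmath T+O(\eta^2)$, where $T^*\jmath T=(\det T)\jmath$. Since $\delta=\eta^2$, (16) yields $\Delta=-2\eta|a|^2\det T+O(\eta^2)<0$ for small $\eta$.

*d*) If $r=q-1$, let $e$ be a unit vector that spans the null space of $\Pi$. For $X\in\mathbb C$, the vector $v\triangleq(I-\eta\Pi K\Pi)^{-1}\Pi E_1X$ is orthogonal to $e$ and satisfies $(I-\eta K)v=E_1X-te$ for some $t\in\mathbb R$. By (6), $v=E_1X-t(I-\eta K)^{-1}e$. Hence, $t=\langle e,E_1X\rangle/\rho$, where $\rho\triangleq\langle e,(I-\eta K)^{-1}e\rangle=1+O(\eta)$. Using (6) again,

$$J=I-\rho^{-1}E_1^*(I-\Pi)E_1,$$

which is symmetric with eigenvalues $1$ and $1-1/(\rho R)$. Since $R\ge2$,

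$$\Delta=-2\delta(R-1)(R-1-1/\rho)\le O(\delta\eta).$$

Two adjacent indices are unsaturated in this case, so it occurs only in a disk whose radius is independent of $\eta$.

*e*) If $r=q$, then $J=I$ and $\Delta=-2\delta(R-1)^2$. This case includes $|Y|<1$.

The integral is therefore at most $-2\pi\delta(R-1)^2+O(\delta\eta)$. This is negative for small $\eta$, which is a contradiction. $\square$

## 4. Analysis of the Lur'e System

The following lemma is a special case of results in [2]. Its short proof follows [1, Section 4].

**Lemma 4.1.** Let $G$ be admissible with $G(0)=0$, and assume that $\alpha G(z)=1$ for some $|z|>1$. Then (1) is self-excited.

**Proof.** Write $G=N/D$ in lowest terms with $D$ monic. Since $N(0)=0\ne D(0)$, the matrices $A$ and $A+\alpha BC$, whose characteristic polynomials are $D$ and $D-\alpha N$, are nonsingular. Inverse images of null sets under the map in (1) are thus null sets.

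If $y_k$ converges, then $G(1)=0$ implies that $y_k\to0$, and thus $x_k\to0$. The dynamics are then eventually linear, so some $x_k$ lies in the stable subspace of $A+\alpha BC$. This subspace is proper. Hence, $x_0$ lies in a fixed countable union of null sets. $\square$

The next lemma is a standard compactness argument.

**Lemma 4.2.** Let $G$ be strictly proper and asymptotically stable with impulse response $g$. If $y=0$ is the only bounded solution on $\mathbb Z$ of $y=\alpha g*{\rm sat}(y)$, then (1) is GAS.

**Proof.** Let $f$ be the map in (1), and choose a norm in which $\|A\|<1$. Every sufficiently large closed ball $\mathcal B$ centered at 0 satisfies $f(\mathcal B)\subset\mathcal B$. The set $\mathcal K\triangleq\bigcap_kf^k(\mathcal B)$ satisfies $f(\mathcal K)=\mathcal K$, so each of its points lies on a trajectory bounded on $\mathbb Z$. Along this trajectory, $x_k=\alpha\sum_{i\ge1}A^{i-1}B\,{\rm sat}(y_{k-i})$, which implies $y=0$ and $x=0$.

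Hence, $\mathcal K=\{0\}$, and $f^k\to0$ uniformly on $\mathcal B$. Since $f$ is continuous, this also gives Lyapunov stability. $\square$

The following result, proved in the Appendix, transfers quietness to (1). The allowed perturbation does not shrink with $\varepsilon$.

**Proposition 4.3.** Let $(\Gamma,\eta)$ be a quiet design. Then there exists $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, $G$ is real, strictly proper, and asymptotically stable, and $\|\alpha G-G_\varepsilon\|_1<\varepsilon_0$, then (1) is GAS.

The first main result determines the onset angles that permit quenching.

**Theorem 4.4.** Let $\theta\in(0,\pi]$. The following statements are equivalent:

*a*) There exists an admissible $G$ with onset angle $\theta$ such that (1) is GAS for some $\alpha>\alpha_{\rm p}$.

*b*) $\theta\notin\{\pi/3,\pi/2,2\pi/3,\pi\}$.

Assume that *b*) holds. Let $R=q/2$ if $\theta=\pi p/q$ in lowest terms, and let $R>1$ be arbitrary if $\theta/\pi$ is irrational. Then there exists an admissible $G$ of order at most 10 such that:

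*i*) $\alpha_{\rm p}=1/R$, and $\theta$ is the only onset angle.

*ii*) For some $\alpha_1>\alpha_{\rm p}$, (1) is self-excited for all $\alpha\in(\alpha_{\rm p},\alpha_1)$.

*iii*) (1) is GAS for all $\alpha$ in a neighborhood of 1.

**Proof.** Proposition 2.1 shows that *a*) implies *b*). It remains to construct $G$ under *b*).

By Corollary 3.2 or Proposition 3.4, choose $\eta$ such that $(\Gamma_R,\eta)$ is quiet. Let $G_\varepsilon$ and $\varepsilon_0$ correspond to this design. Rotate its Nyquist circle about $R$ by defining

$$\Gamma^\tau\triangleq R+e^{\jmath\tau}(\Gamma_R-R).$$

This changes (3) by $O(\tau)$ in $\ell_1$, uniformly in $\varepsilon$. Fix $\tau\in(0,\pi/2)$ such that this change is less than $\varepsilon_0/2$ and $(\Gamma^\tau,\eta)$ is a design. Apply Lemma 2.2 to $(\Gamma^\tau,\eta)$. The resulting $\tilde G_\varepsilon$ has order at most 10 and satisfies $\tilde G_\varepsilon(e^{\jmath\theta})=R$. For small $\varepsilon$, $\|\tilde G_\varepsilon-G_\varepsilon\|_1<\varepsilon_0$, and Proposition 4.3 gives *iii*).

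Next, for real $\omega\ne0$,

$$\frac1{\Gamma^\tau(\jmath\omega)-R}=-e^{-\jmath\tau}\Big(\frac1\omega+\frac{R+\jmath\delta}{|a|^2}\Big).$$

The term in parentheses has positive imaginary part, so the right side is not a positive real number. Hence, $\Gamma^\tau(\jmath\omega)\in[R,\infty)$ only for $\omega=0$. Define $\Lambda_\varepsilon(s)\triangleq\tilde G_\varepsilon(e^{\jmath\theta+\varepsilon s})$. Since ${\rm Re}\,(\Gamma^\tau)'(0)=-\sin\tau<0$, Lemma 2.2 *ii*) implies that ${\rm Re}\,\Lambda_\varepsilon'<0$ on a fixed neighborhood of 0 for all small $\varepsilon$.

Suppose that, along a sequence $\varepsilon\to0$, there exist $\psi_\varepsilon\in(0,\pi]\setminus\{\theta\}$ with $\tilde G_\varepsilon(e^{\jmath\psi_\varepsilon})\in[R,\infty)$. By Lemma 2.2 *iii*), $\omega_\varepsilon\triangleq(\psi_\varepsilon-\theta)/\varepsilon$ is bounded. Lemma 2.2 *ii*) then gives $\omega_\varepsilon\to0$. The function $\omega\mapsto{\rm Im}\,\Lambda_\varepsilon(\jmath\omega)$ vanishes at $0$ and $\omega_\varepsilon$, whereas its derivative ${\rm Re}\,\Lambda_\varepsilon'(\jmath\omega)$ is negative between them. This contradiction proves *i*) for all small $\varepsilon$.

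Fix such an $\varepsilon$, and let $G\triangleq\tilde G_\varepsilon$. The equation $\Lambda_\varepsilon(s)=1/\alpha$ has a local solution $s(\alpha)$ with $s(\alpha_{\rm p})=0$. Its derivative at $\alpha_{\rm p}$ is $-R^2/\Lambda_\varepsilon'(0)$, which has positive real part. Lemma 4.1 thus yields *ii*). $\square$

The second main result shows that self-excitation and global stability can alternate in any finite pattern.

**Theorem 4.5.** Let $\mathcal S$ and $\mathcal Q$ be disjoint compact subsets of $(0,\infty)$. Then there exists an admissible $G$ such that (1) is self-excited for all $\alpha\in\mathcal S$ and GAS for all $\alpha\in\mathcal Q$.

**Proof.** We may assume that both sets are nonempty. Let $\mathcal S^{-1}$ and $\mathcal Q^{-1}$ denote their sets of reciprocals, and fix $\theta\in(0,\pi)$ with $\theta/\pi$ irrational.

Choose a smooth nonnegative function that vanishes near $\{0\}\cup\mathcal S^{-1}$ and is positive on $\mathcal Q^{-1}$. Close a long piece of its graph by an arc above it. This gives a domain $\Omega$ in the upper half plane, bounded by a $C^\infty$ Jordan curve, such that

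$$0\in\partial\Omega,\qquad\overline\Omega\cap\mathcal Q^{-1}=\varnothing,\qquad e^{\jmath\tau}\mathcal S^{-1}\subset\Omega\ \text{ for all small }\tau>0.$$

Let $F$ be a conformal map of the unit disk $\mathbb D$ onto $\Omega$. Since $\partial\Omega$ is smooth, $F$ extends to a homeomorphism of the closures, and $F'$ extends continuously [14, Chapters 2 and 3]. Normalize $F$ so that $F(-1)=0$, and note that $F(1)\ne0$.

We use twice the following consequence of Hurwitz's theorem. If analytic functions converge locally uniformly on a domain to a nonconstant limit, then their images eventually contain any given compact subset of the image of the limit.

Approximate $F'$ uniformly by polynomials and integrate from $-1$. For each small $\tau>0$, this gives a polynomial $F_\tau$ such that $F_\tau(-1)=0$, $|F_\tau'-F'|\le\tau$ on $\overline{\mathbb D}$, and $F_\tau(\mathbb D)\supset e^{\jmath\tau}\mathcal S^{-1}$. Define

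$$\Gamma(s)\triangleq e^{-\jmath\tau}F_\tau\Big(\frac{1-s}{1+s}\Big),\qquad\eta\triangleq\frac1{4\max(\mathcal Q\cup\{1\})}.$$

Then $d=0$, $\Gamma(0)\ne0$, and $\Gamma$ attains every value in $\mathcal S^{-1}$ on ${\rm Re}\,s>0$.

Both $|\Gamma(\jmath\omega)|$ and $|\Gamma'(\jmath\omega)|$ are bounded by a multiple of $1/|1+\jmath\omega|$ that is independent of $\tau$. By Parseval's theorem, $(1+t)\gamma(t)$ is bounded in $L^2$. By the Cauchy–Schwarz inequality, $\|\gamma\|_{L^1}$ is thus bounded uniformly in $\tau$. Furthermore, $\Gamma(\jmath\omega)$ lies within $O(\tau)$ of $\overline\Omega$. Hence, ${\rm Im}\,\Gamma(\jmath\omega)\ge-O(\tau)$, and $|\alpha\Gamma(\jmath\omega)-1|$ is bounded away from zero uniformly in $\omega$, $\alpha\in\mathcal Q$, and small $\tau$. By Proposition 3.1, we can fix $\tau$ such that $(\alpha\Gamma,\alpha\eta)$ is quiet for all $\alpha\in\mathcal Q$.

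Let $G_\varepsilon$ and $\tilde G_\varepsilon$ correspond to $(\Gamma,\eta)$. For $\alpha_0\in\mathcal Q$, formula (3) for the design $(\alpha_0\Gamma,\alpha_0\eta)$ gives $\alpha_0G_\varepsilon$, and

$$\|\alpha\tilde G_\varepsilon-\alpha_0G_\varepsilon\|_1\le\alpha\|\tilde G_\varepsilon-G_\varepsilon\|_1+|\alpha-\alpha_0|\,\|G_\varepsilon\|_1.$$

Proposition 4.3 thus implies that (1) with $G=\tilde G_\varepsilon$ is GAS for all $\alpha$ in a fixed neighborhood of $\alpha_0$ and all small $\varepsilon$. Finitely many of these neighborhoods cover $\mathcal Q$.

Finally, by Lemma 2.2 *ii*) and Hurwitz's theorem, $\tilde G_\varepsilon$ attains every value in $\mathcal S^{-1}$ on $|z|>1$ for all small $\varepsilon$. Lemma 4.1 completes the proof. $\square$

## 5. Examples

The first example shows that regaining linear stability does not by itself quench the oscillation.

**Example 5.1.** Consider

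$$G(z)=\frac{(z^2-0.1z+0.7769)(z-1)}{z^2(z^2+0.1z+0.7769)}.$$

It is reported in [1] that $\alpha_{\rm p}\approx0.6$ and that the linear loop is asymptotically stable for $\alpha\in(1.05,1.2)$. Let $u_k={\rm Re}[(1-\jmath)\jmath^k]$, which is the periodic extension of $(1,1,-1,-1)$. Since

$$G(\jmath)=(1-\jmath)\frac{0.2231+0.1\jmath}{0.2231-0.1\jmath},$$

the steady-state output of $\alpha G$ is the periodic extension of $\alpha(c_0,c_1,-c_0,-c_1)$, where $c_0\approx1.493$ and $c_1\approx1.331$. For all $\alpha\ge0.76$, every sample is strictly saturated and ${\rm sat}(y)=u$. Hence, (1) has a response with period 4. This response is asymptotically stable because small deviations from it are governed by $A$. Throughout the window $(1.05,1.2)$, it coexists with the stable equilibrium.

**Example 5.2.** For $\theta=\pi/4$, Theorem 4.4 gives a system that starts to oscillate at $\alpha=\frac12$ and is GAS at $\alpha=1$. For $\theta=\pi/3$, no system of any order behaves in this way.

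With $\mathcal S=[10^{-6},0.999]$ and $\mathcal Q=[1,10^6]$, Theorem 4.5 gives a saturated loop that is GAS at $\alpha=1$, although replacing the saturation by any linear gain in $[10^{-6},0.999]$ makes it unstable. With $\mathcal S=\{1,3,\dots,2m-1\}$ and $\mathcal Q=\{2,4,\dots,2m\}$, it gives a system whose oscillation starts and is quenched at least $m$ times as the gain increases.

## 6. Conclusions and Future Work

This paper showed that increasing the gain can make a self-excited discrete-time Lur'e system globally asymptotically stable. The onset angles that rule this out for every admissible system are exactly $\pi/3$, $\pi/2$, $2\pi/3$, and $\pi$. Without a bound on the order, the two behaviors can be prescribed on arbitrary disjoint compact sets of positive gains.

The constructions use lightly damped poles, and the proofs give no numerical value of $\varepsilon$. Remaining questions are the smallest order that permits quenching, whether the gain ratio $q/2$ at rational angles can be replaced by an arbitrary ratio, and which angles are exceptional for smooth sigmoids.

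## Appendix

**Proof of Proposition 4.3.** Absorb $\alpha$ into $G$, and suppose that the result is false. By Lemma 4.2, there exist a sequence $\varepsilon\to0$, transfer functions $G$ with $\|G-G_\varepsilon\|_1\to0$, and corresponding nonzero responses $y$ bounded on $\mathbb Z$. If $\|y\|_\infty<1$, then $y/\|y\|_\infty$ is also a response. We may thus assume that $u\triangleq{\rm sat}(y)$ satisfies $\|u\|_\infty=1$. Below, $o(1)$ is uniform in $k$.

Define $\gamma^\varepsilon_i\triangleq\varepsilon\gamma(\varepsilon i)$ for $i\ge1$, and

$$Z_k\triangleq2\sum_{i\ge1}\gamma_i^\varepsilon e^{-\jmath(k-i)\theta}u_{k-i}.$$

By (3),

$$u_k={\rm sat}\big({\rm Re}(Z_ke^{\jmath k\theta})+(h*u)_k\big)+o(1).\tag{17}$$

Hence, $\|Z\|_\infty\ge1-\kappa-o(1)$. A time shift of $u$ shifts $|Z|$, so we may assume that $|Z_0|\ge(1-\kappa)/2$. Since $\|\gamma^\varepsilon\|_1=O(1)$ and ${\rm var}(\gamma^\varepsilon)=O(\varepsilon)$, there exists $c$, independent of $\varepsilon$, such that

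$$|Z_k|\le c,\qquad|Z_{k+1}-Z_k|\le c\varepsilon.\tag{18}$$

With $v_Z$ given by (7) and $m\in\{1,3\}$, define

$$\tilde u_k\triangleq v_{Z_k}(k\theta),\qquad V_m(Z)\triangleq E_m^*v_Z,\qquad e_{m,k}\triangleq2e^{-\jmath mk\theta}\tilde u_k-V_m(Z_k).$$

The functions $2e^{-\jmath m\phi}v_Z(\phi)$ with $|Z|\le c$ form a compact set in the supremum norm, so the convergence in (5) is uniform over them. By (18), the mean of $e_m$ over any $L$ consecutive steps thus has modulus at most $\mu_L+O(L\varepsilon)$. Here, $\mu_L$ is independent of $\varepsilon$ and tends to zero as $L\to\infty$.

A sequence $a$ differs in $\ell_1$ from its $L$-step moving average by at most $L\,{\rm var}(a)$. Hence,

$$\|a*e_m\|_\infty\le\|a\|_1\big(\mu_L+O(L\varepsilon)\big)+L\,{\rm var}(a)\|e_m\|_\infty.$$

Taking $a=w$ or $a=\gamma^\varepsilon$, and letting $\varepsilon\to0$ and then $L\to\infty$, yields

$$w*e_m=o(1),\qquad\gamma^\varepsilon*e_1=o(1).\tag{19}$$

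Since $\sum_iw_i=1$, $\sum_iiw_i=\varepsilon^{-1/2}$, and $V_m$ is Lipschitz, (18) gives $\sum_iw_iV_m(Z_{k-i})=V_m(Z_k)+O(\sqrt\varepsilon)$. Together with (19), this implies that

$$(h*\tilde u)_k={\rm Re}\big[dV_1(Z_k)e^{\jmath k\theta}+\jmath\eta V_3(Z_k)e^{3\jmath k\theta}\big]+o(1).$$

By (7), $\tilde u$ therefore satisfies (17) with the same sequence $Z$. Subtracting gives $\|u-\tilde u\|_\infty\le\kappa\|u-\tilde u\|_\infty+o(1)$, and thus $u-\tilde u=o(1)$. The definition of $Z_k$ and (19) now yield

$$Z_k=\sum_{i\ge1}\varepsilon\gamma(\varepsilon i)V_1(Z_{k-i})+o(1).\tag{20}$$

By (18) and the Arzelà–Ascoli theorem, a subsequence of the piecewise-linear interpolants of $\varepsilon k\mapsto Z_k$ converges locally uniformly to a bounded Lipschitz function $Z$ with $Z(0)\ne0$. Since $\gamma$ decays exponentially, (20) passes to the limit and gives $Z=\gamma*V_1(Z)$. By (8), $Y\triangleq Z+dV_1(Z)$ is a nonzero bounded continuous solution of (9). This contradicts quietness. $\square$
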